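# The size of formulations that imply all clique inequalities in path-based hub location models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Combinatorial optimization; Conflict graph; Clique inequalities; Extended formulations

## Abstract

Clique inequalities for path-based hub location models have so far been found one family at a time. We ask how large a linear formulation must be to imply all of them. We study the uncapacitated multiple allocation model with $n$ nodes and at most $h$ hubs per path, for fixed $h\ge2$. For formulations that treat the nodes symmetrically, the answer is $\Theta(n^{4h+2})$. For the four-index model it is therefore $\Theta(n^{10})$. The lower bound persists if a small fixed violation is tolerated. Without symmetry, any fixed positive tolerance can be met with $o(n^{12})$ additional variables and constraints, for every fixed $h$. In the four-index case $O(n^{9+\eta})$ suffice, for any $\eta>0$. This approximate result extends, with an exponent bounded independently of $h$, to all valid inequalities with non-negative integer coefficients and a fixed right-hand side.

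## 1. Introduction

In a hub location problem, some nodes of a network are selected as hubs and the traffic of each origin–destination (OD) pair is routed through them. Path-based models (Campbell, 1994) have one binary variable per route. With at most two hubs per route, these are the four-index variables $x_{ijkm}$. Many pairs of routes cannot be used together, and a set $Q$ of pairwise incompatible routes gives a clique inequality $x(Q)\le1$ (Padberg, 1973).

Families of such inequalities were obtained by Marín, Cánovas, and Landete (2006) and by Corberán, Landete, Peiró, and Saldanha-da-Gama (2019). Landete and Peiró (2024) showed that the largest number of OD pairs in a four-index clique is ten. They exhibited cliques on up to twelve nodes and separated them heuristically. This raises the question of what it costs to have every clique inequality in the model at once.

We first state the model. Let $V=\{1,\dots,n\}$ and fix $h\ge2$. For $i,j\in V$, a *path* from $i$ to $j$ is specified by a sequence of between 1 and $h$ distinct nodes, its hubs. In this sequence $i$ may only appear first and $j$ may only appear last. Let $\mathcal P_{ij}$ be the set of these paths. For $P\in\mathcal P_{ij}$ we write

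$$B(P)=\{\text{hubs of }P\},\qquad A(P)=\{i,j\}\setminus B(P),\qquad V(P)=A(P)\cup B(P).$$

A *solution* consists of a non-empty hub set $Y\subseteq V$ and, for every ordered pair $(i,j)$, one path $P\in\mathcal P_{ij}$ with $B(P)\subseteq Y$ and $A(P)\cap Y=\emptyset$. The last condition is the usual rule that an endpoint which is a hub serves its own traffic. Every non-empty $Y$ extends to a solution. The incidence vector of a solution satisfies

$$\sum_{P\in\mathcal P_{ij}}x_P=1\quad(i,j\in V),\qquad x\ge0.\tag{1}$$

There are $\Theta(n^{h+2})$ variables. For $h=2$ these are the four-index variables, subject to rules (a)–(c) of Landete and Peiró (2024).

Two paths are *incompatible* if no solution uses both, and a *clique* is a set of pairwise incompatible paths. A *formulation* is a linear system in $x$ and auxiliary variables such that the incidence vector of every solution extends to a feasible point. Its *size* is its number of inequalities, including sign constraints. It is *symmetric* if the permutations of $V$ also act on the auxiliary variables by permuting them, in such a way that the constraints are permuted. Any formulation written with indices that range over $V$, and are compared only for equality, is symmetric.

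For an arbitrary conflict graph with $N$ vertices, the method of Yannakakis (1991) gives a formulation of size $N^{O(\log N)}$ implying all clique inequalities. By Göös (2015), polynomial size is impossible in general. A semidefinite relaxation implies them all (Grötschel, Lovász, & Schrijver, 1988), but our concern is with linear formulations. We know of no earlier determination of the required size for hub location models.

### Our contribution

We prove three theorems.

- An explicit symmetric formulation, whose variables have at most $4h+2$ node indices, implies every clique inequality (Theorem 1).
- For large $n$, every symmetric formulation with this property has at least $\binom n{4h+2}$ inequalities, even if a small violation is allowed (Theorem 2).
- If symmetry is dropped and a fixed violation $\varepsilon>0$ is allowed, the exponent stays below 12 for every $h$ (Theorem 3). For $h\ge9$, the addition is asymptotically negligible next to (1). The theorem covers every valid inequality with non-negative integer coefficients and a fixed right-hand side $b$, with an exponent below $8b+4$.

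**Table 1.** Exponents of $n$. The last row omits an arbitrarily small $\eta>0$.

| $h$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| Variables of the model | 4 | 6 | 8 | 12 |
| Maximal cliques, at least | 12 | 30 | 56 | 132 |
| Smallest symmetric formulation | 10 | 18 | 26 | 42 |
| Sufficient addition without symmetry, tolerance $\varepsilon$ | 9 | 10 | 10.5 | 11 |

Our formulations remain valid if side constraints restrict the set of solutions. We make no claim about further incompatibilities that such constraints create.

Section 2 describes the cliques. Section 3 treats symmetric formulations and Section 4 non-symmetric ones. Section 5 gives some conclusions. Implicit constants may depend on every parameter except $n$.

## 2. Clique inequalities for path-based models

**Definition 1.** The *class* of $P\in\mathcal P_{ij}$ is the triple $c=(i,j,A(P))$, and we write $A_c=A(P)$. Paths $P$ and $P'$ *clash* at a node $v$ if $v\in A(P)\cap B(P')$ or $v\in A(P')\cap B(P)$.

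**Lemma 1.** *Paths from pairwise distinct classes can be used in one solution if and only if no two of them clash. Hence two distinct paths are incompatible if and only if they have the same class or they clash.*

**Proof.** A clash requires a node to be both a hub and a non-hub. Conversely, suppose that no two of the paths clash. Two paths with the same OD pair and different classes would clash at an endpoint, so the OD pairs are distinct. Take $Y$ to be the union of the sets $B(P)$ and route the remaining pairs arbitrarily. □

A family of pairwise clashing paths is a weakly cross-intersecting set-pair system in the sense of Tuza (1987); see also Király, Nagy, Pálvölgyi, and Visontai (2012). The next proof is Tuza's argument.

**Lemma 2.** *Let $ax\le b$ be valid, where $a$ is a non-negative integer vector and $b\ge1$. Then the support of $a$ meets fewer than $2b(h+2)^2$ classes.*

**Proof.** Choose one path of the support from each class that it meets. Put each node in $Y$ independently with probability $h/(h+2)$. A chosen path satisfies $B(P)\subseteq Y$ and $A(P)\cap Y=\emptyset$ with probability at least

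$$\Big(\frac2{h+2}\Big)^2\Big(\frac h{h+2}\Big)^h>\frac1{2(h+2)^2}.$$

By Lemma 1, at most $b$ chosen paths do so for any one $Y$. Taking expectations gives the result. □

**Proposition 1.** *Let $g=\lfloor h/2\rfloor$. The number of maximal cliques is $\Omega(n^{(2g+1)(2g+2)})$ and $O(n^{4(h+2)^2})$.*

**Proof.** By Lemma 2, the set $U$ of endpoints of the paths in a clique has fewer than $4(h+2)^2$ nodes. All clashes within the clique occur in $U$. So membership in a maximal clique depends only on the class of $P$ and on $B(P)\cap U$. Each $U$ therefore belongs to boundedly many maximal cliques, which proves the upper bound.

Now take distinct nodes $u_s$ and $v_{st}$, for $s,t\in\mathbb Z_{2g+1}$. Route $(u_s,v_{st})$ through $u_{s+1},\dots,u_{s+g},v_{s,t+1},\dots,v_{s,t+g}$. These paths clash pairwise. Thus every set of $(2g+1)(2g+2)$ nodes lies in the endpoint set of some maximal clique. Endpoint sets have bounded size, so the lower bound follows. □

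Listing the maximal cliques thus takes $n^{\Theta(h^2)}$ rows. Auxiliary variables do much better.

## 3. Symmetric formulations

### 3.1. A formulation with $4h+2$ indices

**Notation 1.** Let $d=4h+2$. A *status* is a map $\sigma:D(\sigma)\to\{0,1\}$ with $D(\sigma)\subseteq V$, where 1 stands for "hub". For $v\notin D(\sigma)$, its two extensions to $v$ are $\sigma^{v0}$ and $\sigma^{v1}$. A path $P$ *agrees* with $\sigma$ if $\sigma$ is 0 on $A(P)\cap D(\sigma)$ and 1 on $B(P)\cap D(\sigma)$.

We use product variables in the manner of Sherali and Adams (1990). There is a variable $w_\sigma$ whenever $|D(\sigma)|\le d$, and a variable $w_{\sigma,P}$ whenever $|D(\sigma)\cup V(P)|\le d$. Formulation $(\mathrm F_h)$ consists of (1) and

$$w\ge0,\qquad w_\emptyset=1,\qquad w_{\emptyset,P}=x_P,\tag{2}$$

$$w_\sigma=w_{\sigma^{v0}}+w_{\sigma^{v1}},\qquad w_{\sigma,P}=w_{\sigma^{v0},P}+w_{\sigma^{v1},P},\tag{3}$$

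$$w_{\sigma,P}=0\quad\text{if }P\text{ does not agree with }\sigma,\tag{4}$$

$$\sum_{P\in\mathcal P_{ij}}w_{\sigma,P}\le w_\sigma\quad\text{if }|D(\sigma)\cup\{i,j\}|\le d.\tag{5}$$

An equation in (3) is imposed whenever all its variables exist. The sum in (5) runs over the existing variables.

Given a solution, let $w_\sigma$ indicate whether $\sigma$ describes its hub set correctly on $D(\sigma)$, and let $w_{\sigma,P}=w_\sigma x_P$. This satisfies (2)–(5). Hence $(\mathrm F_h)$ is a symmetric formulation with $O(n^d)$ variables and constraints.

**Theorem 1.** *Formulation $(\mathrm F_h)$ implies $x(Q)\le1$ for every clique $Q$.*

Fix $Q$, and let $Q_c$ be the set of its paths of class $c$. A class $c$ is *alive* at $\sigma$ if some path of $Q_c$ agrees with $\sigma$. Its *residue* is $R_c=A_c\setminus D(\sigma)$. For distinct alive classes, we say that $c$ *dominates* $c'$ at $\sigma$ if every path of $Q_c$ that agrees with $\sigma$ has a hub in $R_{c'}$.

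**Lemma 3.** *Let $\sigma$ be a status.*

*(a) Of any two distinct alive classes, one dominates the other.*

*(b) Let the alive classes have weights $\lambda_c\in[0,1]$ with $\sum_{c:v\in R_c}\lambda_c\le1$ for every node $v$. Then $\sum_c\lambda_c\le2h+1$.*

**Proof.** If (a) fails, there are paths $P\in Q_c$ and $P'\in Q_{c'}$ that agree with $\sigma$ and satisfy $B(P)\cap R_{c'}=B(P')\cap R_c=\emptyset$. They clash neither inside nor outside $D(\sigma)$, contrary to Lemma 1.

For (b), let $\Lambda=\sum_c\lambda_c$. A path has at most $h$ hubs, so the classes dominated by a given class have total weight at most $h$. By (a),

$$\Lambda^2\le\sum_c\lambda_c^2+2h\Lambda\le(2h+1)\Lambda.\qquad\square$$

**Proof of Theorem 1.** We build trees of statuses by branching on the value of one node at a time. The first stage is common to all classes. It uses the crown reduction familiar from vertex cover (Chor, Fellows, & Juedes, 2004).

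*First stage.* Start from the empty status. At a status $\sigma$, let $G_\sigma$ be the graph, without isolated vertices, whose edges are the two-element residues of the alive classes. If $G_\sigma$ is empty or has a fractional perfect matching, then $\sigma$ is a leaf.

Otherwise $G_\sigma$ has a stable set $C$ whose neighborhood satisfies $|N(C)|<|C|$ (Tutte, 1953). Choose $C$ minimal. Hall's theorem, applied to $C$ minus one vertex, gives a matching between $C$ and $N(C)$ that covers $N(C)$. Record this matching, branch on all nodes of the non-empty set $N(C)$, and repeat.

No node of $C\cup N(C)$ occurs in a later graph on the same branch. So at a leaf $\sigma$ the recorded edges form a matching of size $k=|D(\sigma)|$, disjoint from the vertex set $W_2$ of $G_\sigma$. Let $W_1$ be the set of nodes outside $W_2$ that form a one-element residue of an alive class. We claim that

$$k+\tfrac12|W_2|\le2h+1,\qquad \tfrac12|W_2|+|W_1|\le2h+1.\tag{6}$$

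Each recorded edge, and each edge of $G_\sigma$, equals $A_c$ for some class $c$. Choose one such class per edge, alive at $\sigma$ in the second case. Weight the edges of $G_\sigma$ by a fractional perfect matching. Giving weight 1 to the recorded edges and applying Lemma 3(b) at the empty status proves the first inequality. Giving weight 1 instead to one alive class for each node of $W_1$, and applying the lemma at $\sigma$, proves the second.

Adding the two inequalities shows that $Z_\sigma=D(\sigma)\cup W_1\cup W_2$ has at most $d$ nodes.

*Second stage.* Fix a first-stage leaf $\sigma$ and a class $c$ alive at it. Residues and domination now always refer to $\sigma$. Branch on the nodes of $R_c$. Then continue as long as both of the following hold:

- some path of $Q_c$ agrees with the current status;
- some class $c'$ dominated by $c$ has no node of value 1 in $R_{c'}$.

In each such step, branch on the unassigned nodes of $R_{c'}$. Any path $P\in Q_c$ that still agrees has a hub in $R_{c'}$, and this hub must be unassigned. So each step assigns a new hub of $P$ and at most one node outside $B(P)$.

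Call a final leaf $\sigma'$ *accepting for $c$* if some path of $Q_c$ agrees with it. For every such path $P$,

$$|D(\sigma')\cup V(P)|\le k+|R_c|+2h\le d.$$

The last step uses (6). If $|R_c|=2$, then $|W_2|\ge2$ and $k\le2h$. Otherwise $|R_c|\le1$ and $k\le2h+1$.

*Summation.* If $P\in Q_c$ agrees with a status of the combined tree for $c$, it agrees with some leaf below that status. By the last bound, all variables needed to expand $x_P$ along the branches that agree with $P$ exist. By (2)–(4), $x_P$ is the sum of $w_{\sigma',P}$ over the accepting leaves that agree with $P$. Then (5) gives

$$x(Q_c)\le\sum_{\sigma'\text{ accepting for }c}w_{\sigma'}.$$

Now fix $\sigma$ and consider the accepting leaves below it, for all classes together. Any two of them give opposite values to some node. For one class this holds because they are leaves of one tree. If $c$ dominates $c'$, a leaf accepting for $c$ has a 1 in $R_{c'}$, whereas a leaf accepting for $c'$ is 0 on $R_{c'}$.

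All their domains lie in $Z_\sigma$. Expanding them by (3) into statuses with domain $Z_\sigma$ shows that their $w$-values sum to at most $w_\sigma$. The values $w_\sigma$ of the first-stage leaves sum to 1, so $x(Q)\le1$. □

### 3.2. A matching lower bound

**Theorem 2.** *Let $0\le\varepsilon\le1/((4h+2)9^h)$, and let $n$ be large in terms of $h$. Every symmetric formulation that implies $x(Q)\le1+\varepsilon$ for all cliques $Q$ has size at least $\binom n{4h+2}$.*

Following Yannakakis (1991), we use a fact about permutation groups (Dixon & Mortimer, 1996, Theorem 5.2A). For fixed $d$ and large $n$, a subgroup of the alternating group on $V$ with index less than $\binom nd$ contains all even permutations that fix pointwise some set of fewer than $d$ nodes. The blocks below adapt a device of Chan, Lee, Raghavendra, and Steurer (2016).

**Proof.** *The clique.* Let $U$ consist of $d$ distinct nodes $u_t,v_t$, for $t\in\mathbb Z_{2h+1}$. For $\rho\in\{1,2\}^h$, let $\kappa(t,\rho)$ be the hub sequence whose $\ell$th entry is $u_{t+\ell}$ if $\rho_\ell=1$ and $v_{t+\ell}$ if $\rho_\ell=2$. Let $Q$ contain the path from $u_t$ to $v_t$ through $\kappa(t,\rho)$, for all $t$ and $\rho$. Paths with different $t$ clash, so $Q$ is a clique.

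*The solutions.* For each $u\in U$, choose a block $V_u$ consisting of $u$, a node $u^0$, and a node $u^\rho$ for each $\rho$. The blocks are pairwise disjoint. Let $s_0$ be a solution with hub set $U$ that routes both $(u_t^0,v_t^\rho)$ and $(u_t^\rho,v_t^0)$ through $\kappa(t,\rho)$, for all $t$ and $\rho$.

For each $z\in V_u$, fix an even permutation of $V_u$ that sends $z$ to $u$. For $\iota\in\prod_{u\in U}V_u$, obtain $s_\iota$ from $s_0$ by applying in each block $V_u$ the permutation fixed for $\iota(u)$. Thus $s_\iota$ uses a path $P\in Q$ exactly when $s_0$ uses its image $\iota(P)$. Let $F(\iota)$ be the value of $1+\varepsilon-x(Q)$ at $s_\iota$.

*Consequence of symmetry.* Suppose that the formulation has fewer than $\binom nd$ inequalities. By averaging over all permutations of $V$, we can choose the auxiliary values of the solutions equivariantly. The slack of an inequality is then a function of the solution that is invariant under the stabilizer of that inequality.

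By the quoted fact, this function is invariant under the even permutations fixing some set of fewer than $d$ nodes. That set misses a block $V_u$, so the slack at $s_\iota$ does not depend on $\iota(u)$. By Farkas' lemma, $F$ is a non-negative combination of slacks plus a non-negative constant. Therefore

$$F=\sum_{u\in U}F_u,\qquad\text{where }F_u\ge0\text{ does not depend on }\iota(u).$$

*A signed sum.* Let $(\iota(u_t),\iota(v_t))$ range over the three states

$$(u_t,v_t^0),\qquad(u_t^0,v_t),\qquad(u_t,v_t),$$

with signs $+,+,-$ respectively. Give each of the resulting $3^{2h+1}$ maps $\iota$ the product of its signs. Every state contains a hub of $s_0$, so no path of $Q$ is used and $F(\iota)=1+\varepsilon$. The signs sum to 1. Hence the signed sum of $F$ is $1+\varepsilon$.

In the signed sum of $F_{v_t}$, the first and third states of pair $t$ cancel. Consider one of the $9^h$ remaining maps $\iota$, for which $\iota(u_t)=u_t^0$. Every other pair has a node fixed by $\iota$, so there is a $\rho$ such that $\iota$ fixes all entries of $\kappa(t,\rho)$. Change $\iota(v_t)$ to $v_t^\rho$ and call the new map $\iota'$. Then $s_{\iota'}$ uses a path of $Q$, and

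$$0\le F_{v_t}(\iota)=F_{v_t}(\iota')\le F(\iota')=\varepsilon.$$

So the signed sum of $F_{v_t}$ is at most $9^h\varepsilon$. The same holds for $F_{u_t}$. This gives $1+\varepsilon\le d\,9^h\varepsilon$, which is false for every $\varepsilon$ in the stated range. □

**Corollary 1.** *For fixed $h\ge2$, the smallest symmetric formulation that implies all clique inequalities has size $\Theta(n^{4h+2})$.*

### Illustrative example

For $h=2$, the inequality used in Theorem 2 is

$$\sum_{t\in\mathbb Z_5}\ \sum_{k\in\{u_{t+1},v_{t+1}\}}\ \sum_{m\in\{u_{t+2},v_{t+2}\}}x_{u_tv_tkm}\le1.$$

It has only five OD pairs, yet it forces a symmetric formulation to have size $\Omega(n^{10})$. By contrast, the five-node clique with ten OD pairs in Corollary 3 of Landete and Peiró (2024) has only $O(n^5)$ copies. So the number of OD pairs does not determine how costly a clique inequality is to enforce.

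## 4. Non-symmetric formulations

Let $\tau=(4h+2)/(h+2)$, so that $\tau<4$.

**Theorem 3.** *Fix integers $h\ge2$ and $b\ge1$, and reals $\varepsilon,\eta>0$. One can add to (1) a total of $O(n^{2b\tau+4+\eta})$ non-negative variables and equations so that the resulting formulation implies $ax\le b+\varepsilon$ for every valid inequality $ax\le b$ with non-negative integer coefficients.*

**Corollary 2.** *For fixed $h\ge2$ and $\varepsilon,\eta>0$, an addition of size $O(n^{12-12/(h+2)+\eta})$ implies $x(Q)\le1+\varepsilon$ for all cliques $Q$.*

For small $\varepsilon$ and $\eta$, the resulting formulation is polynomially smaller than Theorem 2 allows for symmetric ones. This holds for every $h\ge2$.

The proof uses the correspondence between formulations and communication protocols (Yannakakis, 1991; Faenza, Fiorini, Grappe, & Tiwary, 2015). Alice knows the inequality and Bob knows a solution. After exchanging messages, Bob outputs a non-negative number whose expectation is the slack of an inequality at least as strong as $ax\le b+\varepsilon$. Each possible transcript becomes one variable.

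Kaibel, Pashkovich, and Theis (2012) used hashing to beat symmetric formulations for matchings and cycles. Repeatedly shrinking a list of candidates is the idea behind the disjointness protocol of Håstad and Wigderson (2007). Here Bob has only $n^2$ paths, and Lemma 4 lets Alice shrink all his lists together at a rate bounded independently of $h$.

### 4.1. Patterns and hash functions

Let $a\ne0$ be as in the theorem, and let $m$ be the number of classes that its support meets. By Lemma 2, $m<m_0:=2b(h+2)^2$. List the endpoints of the paths in the support as $u_1,u_2,\dots$. We call their subscripts *positions*. There are at most $2m_0$ positions.

The *pattern* of a path $P$ in the support is $t=(o_t,e_t,A_t,B_t)$. It records the positions of the origin and destination, of the nodes in $A(P)$, and of those nodes in $B(P)$ that are on the list. A pattern determines a class. Its *weight* is the largest coefficient of a path with that pattern, which lies in $\{1,\dots,b\}$. Patterns $t,t'$ *clash* at a position in $A_t\cap B_{t'}$ or $A_{t'}\cap B_t$. By Lemma 1,

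$$\text{pairwise non-clashing patterns of distinct classes have total weight at most }b.\tag{7}$$

The *shape* of $a$ is its set of weighted patterns. The number of patterns is at most a constant $t_0$, and the number of possible shapes is bounded independently of $n$.

For a set $D$ of positions, put $T_t=(A_t\cup B_t)\setminus D$. Call $t$ *open* if $o_t\notin D$ or $e_t\notin D$.

**Lemma 4.** *Let $\mathcal T$ be a set of open patterns, no two of which clash at a position of $D$. There are numbers $\pi_p\in[0,1]$, for $p\notin D$, with $\sum_p\pi_p\le b\tau$ and $\pi(T_t)\ge1$ for all $t\in\mathcal T$.*

**Proof.** Take $\lambda_t\ge0$, for $t\in\mathcal T$, with $\sum_{t:p\in T_t}\lambda_t\le1$ for all $p\notin D$. By linear programming duality, it suffices to show that $\Lambda=\sum_t\lambda_t\le b\tau$.

Let $\lambda_c$ be the sum over the patterns of class $c$. These patterns share a position outside $D$, so $\lambda_c\le1$. For $p\notin D$, let $\mu_p$ and $\nu_p$ be the sums over the patterns with $p\in A_t$ and with $p\in B_t$, respectively. Then $\mu_p+\nu_p\le1$. Put

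$$\Sigma=\sum_c\lambda_c^2,\qquad X=\sum_p\mu_p\nu_p.$$

Join two patterns if they have the same class or clash. By (7), this graph has stability number at most $b$. By the theorem of Motzkin and Straus (1965), the sum of $\lambda_t\lambda_{t'}$ over ordered pairs of equal or adjacent vertices is then at least $\Lambda^2/b$. Hence

$$\Lambda^2/b\le\Sigma+2X.$$

Each $A_t$ has at most two positions, so

$$X\le\sum_p\mu_p(1-\mu_p)\le2\sum_c\lambda_c(1-\lambda_c)=2(\Lambda-\Sigma).$$

Together these give $\Lambda^2/b\le\Lambda+\frac32X$.

The identity $(h^2\mu+4\nu)(\mu+\nu)-(h+2)^2\mu\nu=(h\mu-2\nu)^2$ shows that $(h+2)^2\mu_p\nu_p\le h^2\mu_p+4\nu_p$. Since $\sum_p\mu_p\le2\Lambda$ and $\sum_p\nu_p\le h\Lambda$, we obtain $X\le2h\Lambda/(h+2)$. Therefore $\Lambda\le b\,(1+3h/(h+2))=b\tau$. □

Fix one vector $\pi$ for each shape and each admissible $D$ and $\mathcal T$. The set $\Pi$ of these vectors has bounded size.

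We now choose the constants, assuming $\varepsilon\le1$. Take an integer $R_0>(1+b\tau)(2m_0+1)/\eta$ and set

$$M=(h+2)^{h+2},\qquad R=2R_0+2m_0+1,$$

$$\delta=\frac{\varepsilon}{b\,m_0t_0M(2R+1)},\qquad q=\Big\lceil\frac{2(h+2)t_0M}{\delta}\Big\rceil.$$

Let $K=\lceil n^{1/R_0}\rceil$. We may assume that $n$ is large.

**Lemma 5.** *There are lists $\mathcal F$ and $\mathcal G$, of lengths $O(\log n)$ and $O(K\log n)$, with the following properties.*

*(a) Each $f\in\mathcal F$ is a map $V\to\{1,\dots,q\}$. Two distinct nodes have the same image under at most a fraction $2/q$ of the list.*

*(b) Each $g\in\mathcal G$ consists of maps $g_{\pi,p}:V\to\{1,\dots,\lceil K^{\pi_p}\rceil\}$, one for each $\pi\in\Pi$ and each of its coordinates $p$. Suppose that $\pi(T)\ge1$ and that $\phi,\psi:T\to V$ differ at every position. Then $g_{\pi,p}(\phi(p))=g_{\pi,p}(\psi(p))$ for all $p\in T$ holds for at most a fraction $2/K$ of the list.*

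**Proof.** Choose all maps independently and uniformly at random. For one member of a list, the events in (a) and (b) have probabilities at most $1/q$ and $1/K$. There are only $n^{O(1)}$ conditions. For lists of lengths $\lceil Cq\log n\rceil$ and $\lceil CK\log n\rceil$ with $C$ large, Chernoff's inequality and a union bound show that all conditions hold with positive probability. □

### 4.2. The protocol

A *candidate* for a pattern $t$, arising from a path $P\in\mathcal P_{ij}$, is a map $\phi:A_t\cup B_t\to V$ with

$$\phi(o_t)=i,\qquad\phi(e_t)=j,\qquad\phi(A_t)\subseteq A(P),\qquad\phi(B_t)\subseteq B(P).$$

A path gives at most $M$ candidates for each pattern.

Alice first sends the shape. For each pattern $t$, Bob forms the list $L_t$ of all candidates arising from the paths of his solution. Thus $|L_t|\le Mn^2$. A pattern is *alive* while its list is non-empty. Bob also keeps a set $D$ of *settled* positions, initially empty, and maintains the following invariant.

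> For each $p\in D$, all listed candidates defined at $p$ take the same value there.

A node cannot be both a hub and a non-hub, so alive patterns never clash at a settled position.

The players now perform $R$ rounds of the following three steps. All random draws are uniform and independent.

1. Bob announces $D$ and the alive patterns. Both players take the vector $\pi$ fixed for the open alive patterns.

2. Bob draws $g\in\mathcal G$ and sends it. For $t$ open and $\phi\in L_t$, he counts the $\psi\in L_t$ that differ from $\phi$ at every position of $T_t$ but have the same $g_{\pi,p}$-values there. Candidate $\phi$ has an *accident* if this count exceeds $2|L_t|/(\delta K)$. Alice sends $g_{\pi,p}(u_p)$ for all $p\notin D$. Bob deletes the candidates that had an accident and those whose hash values disagree with hers.

3. Call a node $z$ *popular at* $p\notin D$ if, in some non-empty current list, at least a fraction $1/M$ of the candidates take the value $z$ at $p$. Bob draws $f\in\mathcal F$ and sends it. A listed candidate $\phi$ has an *accident* if $f(\phi(p))=f(z)$ for some $p\notin D$ and some $z\ne\phi(p)$ popular at $p$. Alice sends $f(u_p)$ for all $p\notin D$, and Bob deletes candidates as in Step 2. Finally, he settles every position at which a remaining candidate takes a popular value.

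Step 3 preserves the invariant. If a remaining candidate takes the popular value $z$ at $p$, every remaining candidate defined at $p$ has hash value $f(z)$ there. None of them had an accident, so all take the value $z$.

**Lemma 6.** *After the $R$ rounds, no two alive patterns clash.*

**Proof.** Consider a round in which no position is settled, and a pattern $t$ with $T_t\ne\emptyset$. Let $L$ be its list at the start of the round and $L'$ its list after Step 2. Suppose that some $\phi$ survives the round. Then none of its values on $T_t$ is popular.

If $t$ were not open, the invariant would force all of $L'$ to arise from one OD pair. Then $|L'|\le M$, and every value of $\phi$ on $T_t$ would be popular. So $t$ is open.

At most $(h+2)|L'|/M\le|L'|/2$ members of $L'$ share a value with $\phi$ at a position of $T_t$. The others were counted for $\phi$ in Step 2, where $\phi$ had no accident. Hence $|L'|\le4|L|/(\delta K)$.

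At least $2R_0+1$ rounds settle no position. So a pattern that still has $T_t\ne\emptyset$ at the end has a list of length at most

$$Mn^2\big(4/(\delta K)\big)^{2R_0+1}<1.$$

Thus all positions of alive patterns are settled, and the invariant excludes a clash. □

*Last step.* Alice picks one of her $m$ classes, $c$, uniformly at random. She sends it together with its actual OD pair $(i,j)$. Bob draws $f^*\in\mathcal F$ and sends it.

Let $f^{(\ell)}$ and $g^{(\ell)}$ be the draws of round $\ell$. The *signature* of a node $v$ at position $p$ is the list of all values

$$f^{(\ell)}(v)\quad\text{and}\quad f^*\big(g^{(\ell)}_{\pi,p}(v)\big),$$

over all rounds $\ell$ and all $\pi\in\Pi$ with a coordinate $p$. This is well defined because $K\le n$, and there are only boundedly many possible signatures. Alice sends the signature of $u_p$ at $p$, for every position $p$. A candidate $\phi$ *matches* if $\phi(p)$ has that signature at every $p$ in its domain.

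There is one more kind of accident. Suppose that a candidate was deleted in Step 2 of some round because one of its hash values $y$ differed from Alice's value $y'$, and take the first position where this happened. The candidate has an *accident* in the last step if $f^*(y)=f^*(y')$.

At each of Bob's $2R+1$ draws, a given candidate has an accident with conditional probability at most $\delta$. In Step 2 this follows from Lemma 5(b) and Markov's inequality. In the other two cases it follows from Lemma 5(a), since at most $t_0M$ nodes are popular at a position. Bob can compute these conditional probabilities, because each accident depends only on his solution, the earlier messages and the new draw.

### 4.3. Proof of Theorem 3

For a class $c$ with OD pair $(i,j)$, let $\mathcal C_c$ be the set of initial candidates that arise from Bob's path for $(i,j)$ and belong to patterns of class $c$. Then $|\mathcal C_c|\le t_0M$. Define the following quantities, with an empty maximum equal to 0:

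- $S_c$ is the largest weight of a pattern of class $c$ that is alive at the end;
- $X_c$ is the largest weight of a pattern with a matching candidate in $\mathcal C_c$;
- $N_c$ is the number of accidents of candidates in $\mathcal C_c$;
- $\bar N_c$ is the sum of their conditional accident probabilities over all draws.

We have $\mathbb E N_c=\mathbb E\bar N_c$. By the choice of $\delta$, also $mb\bar N_c\le\varepsilon$. For the class $c$ sent by Alice, Bob outputs

$$\Big(b-\sum_{c'}S_{c'}\Big)+\big(\varepsilon-mb\bar N_c\big)+m\big(S_c-X_c+bN_c\big).\tag{8}$$

*The output is non-negative.* The first term is non-negative by Lemma 6 and (7), and the second by the bound just noted. The third is non-negative if $N_c\ge1$, because $X_c\le b$. If $N_c=0$, a matching candidate in $\mathcal C_c$ was never deleted. Indeed, a disagreement in Step 3 would show in its signature, and one in Step 2 would either show there or cause an accident in the last step. So $S_c\ge X_c$ in this case.

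*Its expectation is a slack.* Averaging (8) over $c$ and the draws gives $b+\varepsilon-\sum_c\mathbb EX_c$.

For $P\in\mathcal P_{ij}$, let $\xi^c_P$ be the largest weight of a pattern of class $c$ for which $P$ gives a matching candidate. Put $\xi^c_P=0$ for the paths of other OD pairs. Then $X_c=\xi^cx$. The vector $\xi^c$ depends only on $a$, $c$ and the draws, and the distribution of the draws does not depend on Bob's solution.

If $P$ is in the support of $a$ and has class $c$, then $p\mapsto u_p$ is a matching candidate for its pattern. Hence $\xi^c_P\ge a_P$. The expected output therefore equals

$$b+\varepsilon-\bar ax,\qquad\text{where }\bar a=\sum_c\mathbb E\,\xi^c\ge a.$$

*Number of transcripts.* Let $\Omega$ be the set of transcripts that occur for some inequality and some solution. In a round, Bob's messages have $O(K\log^2n)$ possibilities. By Lemma 4, Alice's have $O(K^{b\tau})$. The last step has $O(n^2\log n)$ possibilities. By the choice of $R_0$,

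$$|\Omega|=O\big(n^2K^{(1+b\tau)R}\log^{2R+1}n\big)=O\big(n^{2b\tau+4+\eta}\big).$$

*The formulation.* The probability of a transcript $\omega$ factors as $\alpha_\omega(a)\beta_\omega(s)$. The first factor is the product of the conditional probabilities of Alice's messages. The second is the corresponding product for Bob, whose solution is $s$. Add to (1) variables $z_\omega\ge0$, for $\omega\in\Omega$, and for every $a$ the equation

$$\bar ax+\sum_{\omega\in\Omega}\alpha_\omega(a)\,z_\omega=b+\varepsilon.\tag{9}$$

Bob's output depends only on $\omega$ and $s$. A solution $s$ therefore satisfies all of (9) when $z_\omega$ is $\beta_\omega(s)$ times that output. Conversely, (9) and non-negativity give $ax\le\bar ax\le b+\varepsilon$.

It remains to bound the number of equations. Each transcript determines the vector $\xi^c$ of the class sent in it. So all vectors $\bar a$ lie in a space of dimension at most $|\Omega|$, and the left-hand sides of (9) span a space of dimension at most $2|\Omega|$. The system is consistent, so at most $2|\Omega|$ of its equations imply all the others. □

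## 5. Conclusions

For the uncapacitated multiple allocation model with at most $h$ hubs per path, $4h+2$ is the exact exponent of the smallest symmetric formulation that implies all clique inequalities. For the four-index model this means ten indices. If symmetry is given up and a fixed tolerance is accepted, the exponent of the required addition is bounded independently of $h$. The same holds for all valid inequalities with non-negative integer coefficients and a fixed right-hand side.

These are results about size, and we make no computational claims. The constants in Theorem 3 are very large, and its hash functions come from a probabilistic argument. Two questions remain open: whether the tolerance in Theorem 3 can be removed, and what the best exponent is for non-symmetric formulations of the four-index model.
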